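# Resilient $QD$-Learning by Comparison with Two Single-Agent Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Xie, Mou and Sundaram for $QD$-learning with Byzantine agents. The theorem is false as printed, and a five-agent example shows that no algorithm attains its error radius. We give a short, self-contained proof of a corrected theorem for the same algorithm. One induction places every regular agent between two ordinary $Q$-learners, driven by the smallest and the largest regular cost. Under the usual noise conditions of $Q$-learning, all the original conclusions follow, with constants computed from these two learners. The constants equal the original ones when one regular agent always has the smallest cost and one always has the largest. No consensus analysis or graph robustness is used.

## I. Introduction

In cooperative multi-agent reinforcement learning, agents with private costs exchange messages in order to minimize their average long-term cost. The $QD$-learning algorithm of [1] does this by adding a consensus term to $Q$-learning [2], [3]. A standard defense against Byzantine neighbors is to discard the most extreme values received. It has been analyzed for consensus [4], optimization [5], [6], policy evaluation [7] and actor-critic learning [8].

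The paper [9] applies this defense to $QD$-learning. Its Theorem 1 asserts that the asymptotic error of each regular agent is at most the largest distance $R$ between the regular agents' local optimal $Q$-functions. The argument represents the filtered update by stochastic matrices, shows that they are rooted, and estimates their products and the consensus error. A communication-efficient version appears in [10], but our statements concern only [9]. Subsequently, [11] showed that exact evaluation of the regular agents' average reward is impossible. Recently, [12] obtained exact convergence when only edges are attacked, and cites resilient $QD$-learning for convergence to a neighborhood. We know of no earlier correction or shorter proof of [9, Theorem 1].

In this paper, we show that **[9, Theorem 1] cannot be proved as stated, because each of its conclusions can fail under its hypotheses**. We prove it after two changes:

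1. Its constants are computed from the pointwise largest and smallest regular costs.
2. The step sizes are square summable and the costs have bounded conditional second moments.

Neither change suffices alone. The algorithm and the adversary are unchanged, and the robustness hypothesis is dropped.

The proof combines two known facts: trimming keeps the retained values within the range of the regular ones [4], [5], and the $Q$-learning update is monotone. Upper and lower comparison systems have been used for $Q$-learning without adversaries in [13], [14]. Here the comparison systems are themselves ordinary $Q$-learners, which depend on neither the graph nor the attack. Their convergence is classical [2], [3], and we reprove it from the martingale convergence theorem.

*Organization:* Section II states the model and the claim of [9]. Section III treats a single learner. Section IV gives the counterexamples, followed by the main result and its proof. Section V concludes.

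*Notation:* A *table* is a real vector indexed by state-action pairs $s=(i,u)$. Inequalities between tables, and their maxima, minima and limits, are entrywise. Scalars are added entrywise, and $\|\cdot\|$ is the maximum norm.

## II. Problem Formulation

Agents $v_1,\dots,v_N$ communicate over a directed graph, in which $v_n$ hears from a set $\mathcal N_n$ of other agents. A nonempty set $\mathcal R$ of agents is regular. The others form the Byzantine set $\mathcal A$ and may send arbitrary values, different for each recipient. The graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more neighbors outside that set [4].

All agents observe a controlled Markov chain with finite state space $\mathcal X$, finite action space $\mathcal U$ and discount factor $\gamma\in(0,1)$. At time $t$ the state-action pair is $s_t=(x_t,u_t)$, and $v_n$ incurs the cost $c_n(t)$.

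**Assumption 1.** For a filtration $\{\mathcal F_t\}$, the pair $s_t$ is $\mathcal F_t$-measurable, and $c_n(t)$ is integrable and $\mathcal F_{t+1}$-measurable. For fixed transition probabilities $p^u_{ij}$ and tables $\bar c^n$,
$$\mathbb P(x_{t+1}=j\mid\mathcal F_t)=p^{u_t}_{x_tj},\qquad \mathbb E[c_n(t)\mid\mathcal F_t]=\bar c^n_{s_t}.$$

**Assumption 2.** Almost surely (a.s.), every pair is visited infinitely often.

**Assumption 3.** $|\mathcal N_n\cap\mathcal A|\le F$ for every $v_n\in\mathcal R$.

The algorithm of [9] has parameters $\eta\in(0,1/N]$, $b\in[\eta,\frac{1-\eta}{N-1})$ and $a_k\in(0,\eta]$, with $a_k\to0$, $\sum_k a_k=\infty$ and $a_{k-1}/a_k\to1$. Put $\alpha_s(t)=a_k$ if $t$ is the time of the $(k+1)$-th visit to $s$, and $\alpha_s(t)=0$ if $s_t\ne s$.

**Algorithm 1** ([9]). Each regular agent $v_n$ starts from an arbitrary deterministic table $Q^n(0)$ and sets $V^n_i(t)=\min_uQ^n_{i,u}(t)$. At time $t$ it changes only the entry $s=s_t$, as follows.

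1. Receive a value $q_l$ from each $v_l\in\mathcal N_n$. If $v_l$ is regular, then $q_l=Q^l_s(t)$.
2. Among the values strictly above $Q^n_s(t)$, discard the $F$ largest, or all of them if there are fewer than $F$. Do the same with the smallest values strictly below $Q^n_s(t)$. Let $\mathcal J$ be the set of retained neighbors.
3. With $a=\alpha_s(t)$, set
$$Q^n_s(t+1)=(1-a-b|\mathcal J|)\,Q^n_s(t)+b\sum_{v_l\in\mathcal J}q_l+a\big(c_n(t)+\gamma V^n_{x_{t+1}}(t)\big).\tag{1}$$

All coefficients in (1) are nonnegative, since $a+b(N-1)<1$.

For a cost table $c$, define the Bellman operator
$$\mathcal T^c_{i,u}(Q)=c_{i,u}+\gamma\sum_jp^u_{ij}\min_vQ_{j,v}.$$
It satisfies
$$\mathcal T^c(Q)\le\mathcal T^c(Q')+\gamma\max_s(Q_s-Q'_s),\tag{2}$$
so it is a contraction and has a unique fixed point $Q[c]$. Taking $Q'=Q[c]$ in (2) shows that, for every scalar $\delta$,
$$Q\le\mathcal T^c(Q)+\delta\quad\Longrightarrow\quad Q\le Q[c]+\frac{\delta}{1-\gamma}.\tag{3}$$
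Hence $c\mapsto Q[c]$ is monotone and Lipschitz with constant $1/(1-\gamma)$. It is also concave: since the minimum is concave, (3) applies with $\delta=0$ to a convex combination of two fixed points and the same combination of their costs.

Let $\bar c^{\mathcal R}$ be the average of $\bar c^n$ over the regular agents. Write $Q^{n*}=Q[\bar c^n]$, $Q^{\mathcal R*}=Q[\bar c^{\mathcal R}]$ and $V^{\mathcal R*}_i=\min_uQ^{\mathcal R*}_{i,u}$. An action attaining this minimum is called optimal. With $n,l$ ranging over the regular agents, put
$$R=\max_{n,l}\|Q^{n*}-Q^{l*}\|,\qquad m=\min_{n,s}Q^{n*}_s,\qquad M=\max_{n,s}Q^{n*}_s.$$

Theorem 1 of [9] claims that, under Assumptions 1–3 on a $(2F+1)$-robust graph, the following hold a.s. for each regular agent.

- **(C1)** $\limsup_t\|Q^n(t)-Q^{\mathcal R*}\|\le R$.
- **(C2)** $\limsup_t\|V^n(t)-V^{\mathcal R*}\|\le R$.
- **(C3)** If $|Q^{\mathcal R*}_{i,u}-Q^{\mathcal R*}_{i,v}|\ge2R$ for all $u\ne v$, the agent learns the optimal policy at $i$. That is, for all large $t$, every minimizer of $Q^n_{i,\cdot}(t)$ is optimal.
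- **(C4)** $m\le\liminf_tQ^n_s(t)\le\limsup_tQ^n_s(t)\le M$ for every $s$.

## III. $Q$-Learning for a Single Agent

Ordinary $Q$-learning with a cost sequence $\{g_t\}$ starts from a deterministic table $Y(0)$ and follows
$$Y_s(t+1)=(1-\alpha_s(t))Y_s(t)+\alpha_s(t)\Big(g_t+\gamma\min_vY_{x_{t+1},v}(t)\Big).\tag{4}$$
The next proposition is a one-sided form of the classical convergence theorem [2], [3]. It is proved in the appendix.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\sum_ka_k^2<\infty$. Suppose that $g_t$ is $\mathcal F_{t+1}$-measurable and that $\mathbb E[g_t^2\mid\mathcal F_t]\le K$ for a constant $K$. Let $c$ be a table.

- If $\mathbb E[g_t\mid\mathcal F_t]\le c_{s_t}$ for all $t$, then $\limsup_tY(t)\le Q[c]$ a.s.
- If $\mathbb E[g_t\mid\mathcal F_t]\ge c_{s_t}$ for all $t$, then $\liminf_tY(t)\ge Q[c]$ a.s.

To apply it we need the following standard condition, which is absent from [9].

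**Assumption 4.** $\sum_ka_k^2<\infty$, and $\mathbb E[c_n(t)^2\mid\mathcal F_t]$ is bounded by one constant for all $t$ and all $v_n\in\mathcal R$.

**Remark 1.** Neither half of Assumption 4 can be omitted. Take one state, one action and no adversaries. Give all agents the same initial value and the same i.i.d. costs $\zeta_t$. Then $R=0$, and every agent follows
$$y_{t+1}=y_t+a_t\big(\zeta_t-(1-\gamma)y_t\big).$$
Convergence would force $a_t\zeta_t\to0$. Now choose either

- $a_t=\eta/\ln(t+3)$, with $\zeta_t$ exponential of mean one; or
- $a_t=\eta(t+3)^{-2/3}$, with $\mathbb P(\zeta_t>x)=x^{-3/2}$ for $x\ge1$.

Each choice is allowed in [9] and violates only one half of Assumption 4. In both cases $\mathbb P(a_t\zeta_t>\eta)=1/(t+3)$. By the second Borel–Cantelli lemma, $y_t$ a.s. fails to converge.

## IV. Resilient $QD$-Learning

We first show that the constants in (C1)–(C4) must change even under Assumption 4. We then prove the corrected theorem, whose proof does not use the examples.

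### A. Limitations of the Original Constants

Both examples use $F=1$ and the complete graph on five nodes. This graph is $3$-robust, because the smaller of two disjoint sets has at most two nodes. There is one state, and actions $1$ and $2$ are played alternately, so a table is a pair of numbers. For Algorithm 1 we take $\eta=1/10$, $b=1/5$, $a_k=1/(k+10)$ and zero initial tables. Assumptions 1–4 hold in both examples.

The first example uses the indistinguishability argument of [6] and [11, Theorem 1].

**Proposition 2.** For every algorithm there is an instance with deterministic costs and $R=1$ in which $v_1$ is regular and, with probability at least $1/2$,
$$\limsup_t|V^1(t)-V^{\mathcal R*}|\ge\frac1{8(1-\gamma)}.$$
Thus, for $\gamma>7/8$, no algorithm guarantees (C1) or (C2).

*Proof.* Give $v_1,v_2,v_3$ the costs $(0,1)$, and give $v_4,v_5$ the costs $(1,0)$. Each agent has an action of cost zero, so $Q^{n*}=\bar c^n$. Let one agent be Byzantine but follow the algorithm faithfully.

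- If that agent is $v_3$, then $\bar c^{\mathcal R}=(\frac12,\frac12)$ and $V^{\mathcal R*}=\frac1{2(1-\gamma)}$.
- If that agent is $v_5$, then $\bar c^{\mathcal R}=(\frac14,\frac34)$ and $V^{\mathcal R*}=\frac1{4(1-\gamma)}$.

In both cases $R=1$, and $\{V^1(t)\}$ has the same law. The two targets are $\frac1{4(1-\gamma)}$ apart, so every trajectory satisfies the displayed inequality for at least one of them. One of these two events has probability at least $1/2$. ∎

The second example shows that, for Algorithm 1, an adversary can also turn zero-mean noise into a bias.

**Proposition 3.** For every $\gamma\in(0,1)$, Algorithm 1 can violate (C1), (C2), (C3) and either bound in (C4), even when the regular costs are bounded and have identical means.

*Proof.* Let $\xi_0,\xi_1,\dots$ be independent fair signs. At its $(k+1)$-th visit, action $1$ costs $\xi_k$ for $v_1,v_2$ and $-\xi_k$ for $v_3,v_4$. Action $2$ always costs $1/20$. The common mean is $\bar c=(0,\frac1{20})$, and $Q^{n*}=Q^{\mathcal R*}=\bar c$. Hence $R=m=V^{\mathcal R*}=0$, $M=1/20$, and only action $1$ is optimal.

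Let the Byzantine agent $v_5$ always send $2/(1-\gamma)$. By induction in (1), this value is always discarded and all regular entries have absolute value at most $1/(1-\gamma)$. By symmetry, $Q^1=Q^2$ and $Q^3=Q^4$ at all times.

Fix an action $u$. At its $(k+1)$-th visit, put
$$d_k=Q^1_u-Q^3_u,\quad \mu_k=\tfrac12(Q^1_u+Q^3_u),\quad D_k=V^1-V^3,\quad W_k=\tfrac12(V^1+V^3).$$
An agent in the higher pair retains one value from the lower pair, whereas an agent in the lower pair retains both values from the higher pair. The consensus terms therefore move the higher pair down by $|d_k|/5$ and the lower pair up by $2|d_k|/5$. With $e_k=d_k/a_k$, this gives
$$d_{k+1}=(\tfrac25-a_k)d_k+a_k(h_k+\gamma D_k),\tag{5}$$
$$\mu_{k+1}=(1-a_k)\mu_k+a_k\big(\bar c_u+\tfrac1{10}|e_k|+\gamma W_k\big),\tag{6}$$
where $h_k=2\xi_k$ for $u=1$ and $h_k=0$ for $u=2$.

By (5), $|d_{k+1}|\le\frac25|d_k|+O(a_k)$. Thus $d_k\to0$ for both actions, and so $D_k\to0$. Dividing (5) by $a_{k+1}$ yields
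$$e_{k+1}=(\tfrac25+o(1))e_k+h_k+o(1).$$
For $u=2$ this gives $e_k\to0$. For $u=1$ it gives $\limsup|e_k|\le\frac{10}3$, and then $\liminf|e_k|\ge2-\frac25\cdot\frac{10}3=\frac23$.

The regular tables agree asymptotically, so we drop the agent index. Applying Lemma 2(a) of the appendix to (6), we obtain
$$\liminf Q_1\ge\tfrac1{15}+\gamma\liminf V,$$
$$\tfrac1{20}+\gamma\liminf V\le\liminf Q_2\le\limsup Q_2\le\tfrac1{20}+\gamma\limsup V.$$
Since $V=\min(Q_1,Q_2)$, both $V$ and $Q_2$ converge to $L=\frac1{20(1-\gamma)}>M$, and $\liminf Q_1\ge L+\frac1{60}$. The agents therefore eventually prefer action $2$. This contradicts (C1), (C2), (C3) and the upper bound in (C4).

If $v_5$ sends $-2/(1-\gamma)$ instead, the only change in (5) and (6) is the sign of $\frac1{10}|e_k|$. Since $V\le Q_1$, we get $\limsup Q_1\le-\frac1{15}+\gamma\limsup Q_1$. Hence $\limsup Q_1<0=m$. ∎

**Remark 2.** The examples correspond to two steps in [9]. The proof of its Proposition 3 uses
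$$\bar c^l_s-\bar c^n_s\le(1-\gamma)\max_{s'}(Q^{l*}_{s'}-Q^{n*}_{s'}),$$
which in our first example would give $1\le1-\gamma$. Its equation (7) removes the noise by passing to $\mathbb E[Q^n(t)\mid\mathcal F_t]$. However, $Q^n(t)$ is already $\mathcal F_t$-measurable there, so the noise remains.

### B. Convergence of Resilient $QD$-Learning

Define the extreme regular costs
$$g^-_t=\min_{v_n\in\mathcal R}c_n(t),\qquad g^+_t=\max_{v_n\in\mathcal R}c_n(t).$$
Let $Y^-$ and $Y^+$ be the ordinary $Q$-learners (4) with these costs, started from $\min_{v_n\in\mathcal R}Q^n(0)$ and $\max_{v_n\in\mathcal R}Q^n(0)$, respectively. They are used only in the analysis.

**Lemma 1 (Comparison).** Under Assumption 3, on every sample path and for every attack,
$$Y^-(t)\le Q^n(t)\le Y^+(t)\qquad\text{for all }t\ge0,\ v_n\in\mathcal R.$$

*Proof.* The claim holds at time $0$. Assume it at time $t$. Only the entry $s=s_t$ changes.

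Any value received by $v_n$ that exceeds $Y^+_s(t)$ comes from a Byzantine neighbor, so there are at most $F$ such values. They are the largest values received, and they exceed $Q^n_s(t)$. All of them are therefore discarded.

Thus $Q^n_s(t)$ and every retained value are at most $Y^+_s(t)$. Since the coefficients in (1) are nonnegative,
$$Q^n_s(t+1)\le(1-a)Y^+_s(t)+a\Big(g^+_t+\gamma\min_vY^+_{x_{t+1},v}(t)\Big)=Y^+_s(t+1).$$
The same argument with the inequalities reversed gives the lower bound. ∎

Let $c^-$ be the largest table and $c^+$ the smallest table such that, a.s. for all $t$,
$$c^-_{s_t}\le\mathbb E[g^-_t\mid\mathcal F_t],\qquad\mathbb E[g^+_t\mid\mathcal F_t]\le c^+_{s_t}.$$
Both are finite under Assumptions 2 and 4. If the cost vector is drawn afresh from a fixed law at each visit to $(i,u)$, their entries are simply $\mathbb E[\min_nc_n(i,u)]$ and $\mathbb E[\max_nc_n(i,u)]$, with $n$ ranging over the regular agents. Put
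$$Q^\pm=Q[c^\pm],\qquad\hat R=\|Q^+-Q^-\|,\qquad\hat m=\min_sQ^-_s,\qquad\hat M=\max_sQ^+_s.$$

**Theorem 1.** Under Assumptions 1–4, on any graph and for any attack, Algorithm 1 satisfies, a.s. for every $v_n\in\mathcal R$,
$$Q^-\le\liminf_{t\to\infty}Q^n(t)\le\limsup_{t\to\infty}Q^n(t)\le Q^+.\tag{7}$$
Consequently, (C1)–(C4) hold with $\hat R,\hat m,\hat M$ in place of $R,m,M$.

*Proof.* Since $(g^\pm_t)^2\le\sum_{v_n\in\mathcal R}c_n(t)^2$, Proposition 1 applies to $Y^\pm$. Together with Lemma 1, it gives (7), and hence (C4).

We have $c^-\le\bar c^{\mathcal R}\le c^+$, so $Q^-\le Q^{\mathcal R*}\le Q^+$. With (7), this gives (C1). Taking minima over actions gives (C2).

For (C3), put $\theta=1/|\mathcal R|$. The average regular cost at time $t$ is at least $\theta g^+_t+(1-\theta)g^-_t$. Taking conditional expectations gives
$$\bar c^{\mathcal R}_{s_t}\ge\theta\,\mathbb E[g^+_t\mid\mathcal F_t]+(1-\theta)c^-_{s_t},$$
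so $\bar c^{\mathcal R}\ge\theta c^++(1-\theta)c^-$ by the minimality of $c^+$. Since $Q[\cdot]$ is monotone and concave,
$$Q^{\mathcal R*}\ge\theta Q^++(1-\theta)Q^-\ge Q^+-(1-\theta)\hat R.$$
Let $u$ be optimal at $i$ and let $v$ be nonoptimal, with gap $\Delta=Q^{\mathcal R*}_{i,v}-Q^{\mathcal R*}_{i,u}\ge2\hat R$. Then
$$Q^-_{i,v}-Q^+_{i,u}\ge\Delta-(2-\theta)\hat R\ge\theta\Delta/2>0.$$
By (7), $Q^n_{i,v}(t)>Q^n_{i,u}(t)$ for all large $t$, which proves (C3). ∎

**Remark 3 (The original constants).** Suppose that regular agents $v_p,v_q$ satisfy $c_p(t)\le c_n(t)\le c_q(t)$ for all $t$ and all $v_n\in\mathcal R$. Then $Q^-=Q^{p*}$ and $Q^+=Q^{q*}$, and every regular $Q^{n*}$ lies between them. Hence $(\hat R,\hat m,\hat M)=(R,m,M)$, and Theorem 1 gives exactly the conclusions of [9]. In particular, $\hat R=0$ in Remark 1, so changing the constants does not remove the need for a noise condition.

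**Remark 4 (Deterministic costs).** If the costs are deterministic, with transitions still random, then $c^+=\max_n\bar c^n$ and $c^-=\min_n\bar c^n$ over the regular agents. The Lipschitz bound from (3) and the Bellman equations give
$$\hat R\le\frac{1}{1-\gamma}\max_{v_n,v_l\in\mathcal R}\|\bar c^n-\bar c^l\|\le\frac{1+\gamma}{1-\gamma}\,R.$$
The middle expression is the error bound in [9, Remark 4], which is therefore valid in this case. By Proposition 2, no algorithm can improve the last bound by more than a factor of $16$.

**Remark 5 (Sharpness).** The radius $\hat R$ cannot be replaced by $\kappa\hat R$ for any constant $\kappa<1$, even on robust graphs. Take one state, one action, zero initial values and no adversaries. Let a clique of $4F+1$ agents with cost $0$ hear only one another, and let the remaining agents have cost $1$ and hear the whole clique. Of two disjoint sets, one contains at most $2F$ clique nodes, so the graph is $(2F+1)$-robust. The clique stays at $Q^-=0$, while $Q^{\mathcal R*}=(1-\frac{4F+1}N)\hat R$. Now let $N\to\infty$.

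**Remark 6 (Topology).** Lemma 1 uses only the bound $F$ on the number of Byzantine neighbors at each step, so Theorem 1 also covers time-varying graphs. Robustness serves to make the regular agents agree with one another, which is not among (C1)–(C4) and is not claimed here.

## V. Conclusion

Every regular agent in resilient $QD$-learning stays between two ordinary $Q$-learners. This reduces the analysis to the single-agent case and proves a corrected form of [9, Theorem 1], whose printed form is false. The corrected radius is sharp for the algorithm in the worst case. For deterministic costs, its order $R/(1-\gamma)$ is optimal among all algorithms.

## Appendix

### A. Preliminary Lemma

We use the following form of the martingale convergence theorem [15, §12.13]. A square-integrable martingale converges a.s. to a finite limit if the conditional variances of its increments have an a.s. finite sum.

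**Lemma 2 (Averaging).** Let $y_{t+1}=(1-\alpha_t)y_t+\alpha_tw_t$, where $\alpha_t\in[0,1]$ and $\sum_t\alpha_t=\infty$. Below, limits of $w_t$ and $\bar w_t$ are taken along the times with $\alpha_t>0$.

(a) $\liminf w_t\le\liminf y_t\le\limsup y_t\le\limsup w_t$.

(b) Suppose that $\alpha_t$ is $\mathcal F_t$-measurable and that $w_t$ is square integrable and $\mathcal F_{t+1}$-measurable. If $\sum_t\alpha_t^2<\infty$ and $\sup_t\mathbb E[w_t^2\mid\mathcal F_t]<\infty$ a.s., then the inequalities in (a) hold a.s. with $\bar w_t=\mathbb E[w_t\mid\mathcal F_t]$ in place of $w_t$.

*Proof.* (a) If $L>\limsup w_t$, then $y_{t+1}-L\le(1-\alpha_t)(y_t-L)$ for all large $t$. Every tail product of the factors $1-\alpha_t$ is zero, so $\limsup y_t\le L$. Changing signs gives the lower bound.

(b) By martingale convergence, the tails $r_t=\sum_{\tau\ge t}\alpha_\tau(w_\tau-\bar w_\tau)$ exist and tend to zero a.s. They satisfy
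$$y_{t+1}+r_{t+1}=(1-\alpha_t)(y_t+r_t)+\alpha_t(\bar w_t+r_t).$$
Apply (a) to this recursion on each sample path. ∎

### B. Proof of Proposition 1

We first show that $Y$ is bounded. Define $B_s(0)=|Y_s(0)|$ and
$$B_s(t+1)=(1-\alpha_s(t))B_s(t)+\alpha_s(t)|g_t|.$$
Lemma 2(b) gives $\limsup_tB_s(t)\le\sqrt K$, so $C=\sup_{s,t}B_s(t)$ is a.s. finite. Induction in (4) then gives
$$|Y_s(t)|\le B_s(t)+\frac{\gamma C}{1-\gamma}\le\frac C{1-\gamma}.$$

Now put $w_t=g_t+\gamma\min_vY_{x_{t+1},v}(t)$. Each $w_t$ is square integrable, because $\|Y(t+1)\|\le\|Y(t)\|+|g_t|$. Moreover, $\mathbb E[w_t^2\mid\mathcal F_t]\le2K+2\|Y(t)\|^2$ is a.s. bounded in $t$. Thus Lemma 2(b) applies to each entry of (4).

In the first case of the proposition, let
$$\lambda=\limsup_t\max_s\big(Y_s(t)-Q[c]_s\big),$$
which is a.s. finite. At every visit to $s$, (2) gives
$$\mathbb E[w_t\mid\mathcal F_t]\le\mathcal T^c_s(Y(t))\le Q[c]_s+\gamma\max_{s'}\big(Y_{s'}(t)-Q[c]_{s'}\big).$$
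By Lemma 2(b), $\limsup_tY_s(t)\le Q[c]_s+\gamma\lambda$. Maximizing over the finitely many pairs $s$ gives $\lambda\le\gamma\lambda$, so $\lambda\le0$.

In the second case, let $\lambda=\limsup_t\max_s(Q[c]_s-Y_s(t))$. Exchanging the two tables in (2) gives $\liminf_tY_s(t)\ge Q[c]_s-\gamma\lambda$ in the same way. Again $\lambda\le\gamma\lambda$, so $\lambda\le0$. ∎
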